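# Priors for Bayesian adaptive spline smoothing and the mixing time of the Gibbs sampler

Claude

*Autonomous unpublished manuscript*

**Abstract** Bayesian adaptive smoothing splines put a Gaussian random walk on the logarithms of the local smoothing parameters. We determine the worst-case mixing time of their Gibbs sampler on a regular lattice of $n$ points, up to polynomial factors and a constant in the exponent. The error variance and the precision $\eta$ of the walk are held fixed, the global smoothing parameter has a Pareto prior, and all prior parameters lie between fixed powers of $n$. For every bounded data vector, and with high probability for every bounded signal in Gaussian noise, the sampler mixes from a cold start in $n^C\exp(C\sqrt\eta)$ sweeps. For $\eta$ between constant multiples of $\log^2n$ and $n^2$, some bounded data require $\exp(c\sqrt\eta)$ sweeps. The threshold for polynomial mixing is therefore $\eta\asymp\log^2n$. If the walk precision is instead updated under the inverse gamma prior of Yue, Speckman and Sun, with fixed parameters, the worst-case mixing time exceeds $\exp(n^{1/10})$. The method also gives polynomial mixing for horseshoe trend filtering of any fixed order, with fixed error variance and global scale, for all data of polynomial size.

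**Keywords** Adaptive smoothing · Gibbs sampler · Horseshoe prior · Mixing time · Poincaré inequality

## 1 Introduction

A spline can follow peaks and jumps if its smoothing parameter varies with location. Lang et al. (2002) and Yue et al. (2012) model the logarithm of this parameter as a random walk, and the latter call the method Bayesian adaptive smoothing splines (BASS). A main concern of Yue et al. was that the prior can make the computation unreliable. They exhibited chains that look settled long before they have converged. Following Hobert and Casella (1996), they attributed this to priors that are nearly improper, and they gave conditions for posterior propriety.

Propriety does not say how long a chain must run. Our aim is to find the priors for which the Gibbs sampler converges in polynomial time, whatever the shape of the curve. The difficulty is that there are about $n$ smoothing parameters, and their posterior need not be log-concave or close to Gaussian.

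We hold the error variance and the walk precision $\eta$ fixed, and update the curve and all global and local smoothing parameters. For bounded data and polynomially bounded prior parameters, the logarithm of the mixing time is $O(\sqrt\eta+\log n)$. This order is attained when $\eta$ is between constant multiples of $\log^2n$ and $n^2$. Moving the Pareto prior on the global parameter toward its improper limit costs at most a power of the reciprocal of its shape parameter. In this model, then, exponential slowness comes from the stiffness of the random walk.

The closest polynomial bounds rely on the posterior concentrating near a well-identified truth. Yang et al. (2016) treat variable selection under sparsity and design conditions. Kim and Ročková (2023) treat Bayesian CART for step functions with large nonzero wavelet coefficients, and also prove lower bounds. Nickl and Wang (2024) and Altmeyer (2022) use local curvature and a start near the truth, while Bandeira et al. (2023) show that cold starts can fail. For shrinkage priors, Nishimura and Suchard (2023) prove geometric and uniform ergodicity. Goyal et al. (2025) bound the mixing time of Gibbs samplers when the target satisfies an isoperimetric inequality. Establishing such an inequality is the main task here. We know of no earlier polynomial bound for BASS or horseshoe trend filtering.

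Section 2 gives the results for BASS, and Sect. 3 treats independent local precisions. Section 4 discusses their scope. The proofs are in the appendices.

## 2 Bayesian adaptive smoothing splines

### 2.1 The model

Fix $p\ge1$ and put $m=n-p$. Let $B$ be the $m\times n$ matrix of $p$th differences, whose $k$th row involves $z_k,\dots,z_{k+p}$. We scale the data so that the error variance is one. The model is
$$y\mid z\sim N(z,I_n),\qquad (Bz)_k\mid\xi,\gamma\ \overset{ind}{\sim}\ N(0,\xi^{-1}e^{-\gamma_k}),$$
with a flat prior on the null space of $B$. The vector $\gamma\in\mathbb R^m$ sums to zero and has independent $N(0,1/\eta)$ increments. Independently, $\xi$ has the Pareto density
$$[\xi]=a\xi_0^a(\xi_0+\xi)^{-1-a}.$$
Yue et al. (2012) use $a=1$. As $a\to0$, the tail approaches that of the improper prior $1/\xi$. We assume, for a fixed $A\ge1$, that
$$n^{-A}\le a\le1,\qquad n^{-A}\le\xi_0\le n^A,\qquad \eta\ge n^{-A}.\tag{1}$$

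We work with the log variances $x_k=-\log\xi-\gamma_k$. Write $\pi$ for the posterior of $(x,z)$ and for its marginals. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $p$ and $A$, and $n$ is sufficiently large.

### 2.2 The Gibbs sampler

Fix any orthonormal basis $e_1,\dots,e_m$ of $\mathbb R^m$. A sweep first draws $z$ given $x$. It then draws $\langle x,e_1\rangle,\dots,\langle x,e_m\rangle$ in turn from their full conditionals. If the basis diagonalizes the structure matrix of the walk, these are updates of $\xi$ and of the transformed coordinates of $\gamma$ used by Yue et al. (2012, Sect. 4.2), with all coordinates retained.

For $K\ge1$ and $0<\zeta<1$, let $t_{\rm mix}(K,\zeta)$ be the least number of sweeps that brings every initial law bounded by $e^K\pi$ within total variation distance $\zeta$ of $\pi$. Our bounds are polynomial in $K$, so they cover cold starts.

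The data enter only through a number $H\ge2$ satisfying
$$\sum_{i\in I}y_i^2\le H^2(|I|+\log n)\quad\text{for all intervals }I\subset\{1,\dots,n\}.\tag{2}$$
One can always take $H=\max(2,\|y\|_\infty)$. If $y\sim N(z^0,I_n)$ and $\|z^0\|_\infty\le R$, a chi-squared tail bound and a union bound give (2) with $H^2=2R^2+18$, with probability at least $1-1/n$.

### 2.3 Mixing time

**Theorem 1** *Consider the model of Sect. 2.1 with $\eta$ fixed. Under (1) and (2),*
$$t_{\rm mix}(K,\zeta)\le(nH/a)^C\exp\{C\sqrt\eta\,(\log H)^{3/2}\}\,\{K+\log(1/\zeta)\}^5.$$
*If $x$ is initially uniform on a unit cube in $[-n,n]^m$, the same bound, with $K=1$ and a larger $C$, holds for the time to reach distance $\zeta$.*

Appendix A.1 contains the proof. No smoothness, sparsity or signal strength condition is needed.

**Theorem 2** *There are constants $R_0,C_0,c>0$ such that the following hold under (1), with $\eta$ fixed and $C_0\log^2n\le\eta\le n^2/C_0$.*

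(a) *For some $y$ with $\|y\|_\infty\le R_0$, we have $t_{\rm mix}(n^2,1/4)\ge e^{c\sqrt\eta}$.*

(b) *Suppose also that $\eta\ge C_0a\sqrt{n\log n}$. Then for some $z^0$ with $\|z^0\|_\infty\le R_0$, the same bound holds with probability at least $1-e^{-c\sqrt\eta}$ when $y\sim N(z^0,I_n)$.*

In the proof (Appendix A.2), the signal is a burst of oscillation over about $\sqrt\eta$ sites. The posterior favors fitting the burst, but a chain started among smooth fits takes exponentially long to leave them. The two theorems combine as follows.

**Corollary 1** *Fix $R\ge R_0$, assume (1), and let $\eta=\eta_n\le n^2/C_0$. Put $T_n=\sup_{\|y\|_\infty\le R}t_{\rm mix}(n^2,1/4)$. With $C$ depending also on $R$,*
$$c\sqrt{\eta_n}-C\log n\ \le\ \log T_n\ \le\ C(\sqrt{\eta_n}+\log n).$$
*In particular, $T_n$ is bounded by a power of $n$ if and only if $\eta_n=O(\log^2n)$.*

*Remark 1* To prove the upper bound, we raise $p+1$ consecutive variances until the spline nearly breaks into two independent pieces. We then move the break across the lattice, changing one posterior draw into another. This is the canonical path method of Jerrum and Sinclair (1989), in the cut-width form of Berger et al. (2005). A break cannot be made by changing only a few coordinates, because the walk ties them to their neighbors. However, the posterior is, up to a controlled factor, an increasing function times a log-concave and totally positive density. A monotone transport of that density creates the break without worsening the fit. Its logarithmic cost is $O(\sqrt\eta+\log n)$.

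### 2.4 Choice of hyperpriors

Yue et al. (2012) elicit the prior on $\gamma$ through equivalent degrees of freedom. If the data-dependent weights in their smoother matrix are replaced by their prior means, its trace has order $n/\sqrt\eta$ for $1\le\eta\le n^2$. In these terms, worst-case polynomial mixing requires at least of order $n/\log n$ degrees of freedom for $\gamma$.

They also write $\eta=\xi\xi_2$ and give $\xi_2$ an inverse gamma prior. A smooth fit has large $\xi$, so this prior makes its walk stiff.

**Theorem 3** *Let $a=1$, $n^{-A}\le\xi_0\le n^A$ and $\eta=\xi\xi_2$. Suppose $\xi_2$ is independent of $\xi$ and inverse gamma, with parameters not depending on $n$. Add an update of $\xi_2$ to each sweep, keeping the error variance fixed. There is a constant $R_1$ such that, for all large $n$, some $y$ with $\|y\|_\infty\le R_1$ has*
$$t_{\rm mix}(n^2,1/4)\ge\exp(n^{1/10}).$$

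See Appendix A.3. The exponent $1/10$ has not been optimized. The proofs of Theorems 2 and 3 apply to any sequence of $\pi$-preserving updates that never changes $x$ and $z$ together. They therefore also cover Metropolis block moves for $\gamma$ given $z$.

## 3 Independent local precisions

An alternative to the random walk is to take the variances $w_k=e^{x_k}$ of the differences $(Bz)_k$ to be independent, with
$$[w_k]\propto w_k^{\alpha-1}(w_0+w_k)^{-\alpha-\beta}.\tag{3}$$
The choice $\alpha=\beta=1/2$ gives the horseshoe trend filter of Faulkner and Minin (2018), with global scale $\sqrt{w_0}$ and, here, a flat prior on polynomials.

**Theorem 4** *Use prior (3) with fixed $\alpha,\beta>0$, fixed $w_0\in[n^{-A},n^A]$ and unit error variance. For every $y$ satisfying (2), the sampler of Sect. 2.2 has*
$$t_{\rm mix}(K,\zeta)\le(nH)^C\{K+\log(1/\zeta)\}^5,$$
*where $C$ depends only on $p,A,\alpha,\beta$.*

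This is proved in Appendix A.4. With the coordinate basis, the sampler alternates between the curve and its conditionally independent local scales.

## 4 Summary and discussion

With the error variance and $\eta$ fixed, the BASS Gibbs sampler has a computational threshold at $\eta\asymp\log^2n$. Up to this order it mixes in polynomial time on all bounded data. Beyond it, and up to order $n^2$, the worst-case time is exponential in $\sqrt\eta$, although the posterior is proper.

The upper bounds assume equally spaced data and exact draws from the full conditionals. Their polynomial exponents are too large to prescribe run lengths. They do not cover updates of the error variance, of $\eta$, or of $w_0$. The lower bounds concern particular signals and do not rule out fast mixing on others.

## Appendix A. Proofs

Write $|\cdot|$ for the Euclidean norm and $\bar x$ for the mean of $x$. Put $\mathcal E(x)=\sum_k(x_{k+1}-x_k)^2$. The priors of Theorems 1 and 4 both have the form
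$$[x]\propto h(x)\exp\Big\{-\tfrac\eta2\mathcal E(x)-\sum_kV(x_k)\Big\},$$
with $V$ convex and $|V'|\le C$.

- For BASS, $V(t)=-at/m$ and $h(x)=(1+\xi_0e^{\bar x})^{-1-a}$.
- For (3), $\eta=0$, $h=1$ and $V(t)=-\alpha t+(\alpha+\beta)\log(w_0+e^t)$.

The symbol $\Theta$ stands for $(nH/a)^C\exp\{C\sqrt\eta(\log H)^{3/2}\}$ in the first case and $(nH)^C$ in the second. The constant $C$ may change at each occurrence.

Let $W=\operatorname{diag}(w_k)$. Integrating out $z$ gives $\pi(x)\propto[x]e^{-\{G(x)+Q(x)\}/2}$, where
$$G(x)=\log\frac{\det(BB'+W)}{\det(BB')},\qquad Q(x)=\min_z\Big\{|y-z|^2+\sum_ke^{-x_k}(Bz)_k^2\Big\}.$$
Let $\hat z$ be the minimizer. Appendix B shows that
$$\|\hat z\|_\infty\le C\|y\|_\infty\tag{4}$$
for all $x$, even if some penalty terms are omitted.

**Lemma 1**

(a) *$G$ is convex, $\partial_j\partial_kG\le0$ for $j\ne k$, and*
$$\frac{w_k}{4^p+w_k}\le\partial_kG\le\min(1,n^{2p}w_k).$$
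*Moreover, $\sum\log(1+4^{-p}w_k)\le G\le\min\{n^{2p}\sum w_k,\ \sum\log(4^p+w_k)\}$.*

(b) *$Q$ is nonincreasing in each coordinate, $0\le Q\le|y|^2$, and $Q(x+t\mathbf 1)\ge Q(x)-t|y|^2$ for $t\ge0$.*

(c) *If $x\ge0$ on an interval $I$, then $\sum_{k\in I}(B\hat z)_k^2\le CH^2(|I|+\log n)$.*

*Proof* (a) The determinant is a polynomial in the $e^{x_k}$ with nonnegative coefficients, so its logarithm is convex. With $U=(BB'+W)^{-1}$, we have $\partial_kG=w_kU_{kk}$ and $\partial_j\partial_kG=-w_jw_kU_{jk}^2$. Also $n^{-2p}I\preceq BB'\preceq4^pI$, since $p$-fold summation is a right inverse of $B$ of norm at most $n^p$. The derivative bounds follow, and integrating them gives two of the bounds on $G$. The third follows from Hadamard's inequality and the fact that $\det(BB')$ is a positive integer.

(b) Take $z=0$, and note that $Q(x+t\mathbf 1)\ge e^{-t}Q(x)$.

(c) Write $I=[i_1,i_2]$, and compare $\hat z$ with the vector obtained by setting it to zero on $I^\circ=[i_1+p,i_2]$. Only penalty terms in $I$ change, and at most $2p$ of them remain nonzero. Thus
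$$\sum_{I^\circ}(y_i-\hat z_i)^2\le\sum_{I^\circ}y_i^2+C\|\hat z\|_\infty^2.$$
The rows in $I$ involve at most $2p$ coordinates outside $I^\circ$. Now use (2) and (4). □

Take $L_0=C\log H$ for BASS and $L_0=C\log(nH)$ for (3), with $C$ large. Define
$$t_0=\max\big[1,\min\{300\log n,\ (300\log n)^{2/3}\eta^{-1/3}\}\big],\qquad L=L_0+2t_0,$$
and let $\Omega=(-\infty,L)^m$. Both $e^L$ and $\exp(\sqrt\eta L^{3/2})$ are at most $\Theta$.

**Lemma 2** *We have $\pi(\Omega)\ge1/2$. For bounded smooth $g$,*
$$\operatorname{Var}_\pi g\le\Theta\int|\nabla g|^2d\pi+4\operatorname{Var}_{\pi(\cdot\mid\Omega)}g.$$

*Proof* Suppose $\max x>L$, and let $k$ be the first index with $x_k>L$. Let $I=[i_1,i_2]$ be the maximal interval containing $k$ on which $x>L_0+t_0$, and put $d=|I|$.

Define $\varphi$ to equal $t_0$ at $k$, to decrease linearly to zero at $i_1-1$ and $i_2+1$, and to vanish outside $I$. If $I$ reaches an end of $\{1,\dots,m\}$, keep $\varphi=t_0$ on that side. Then $\sum\varphi_j\ge t_0d/2$.

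Replace $x$ by $x-\theta\varphi$, where $0\le\theta\le1$. The values on $I$ stay above $L_0$, and $h$ does not decrease. The other terms change as follows.

- Above $L_0$ we have $\partial_jG\ge1/2$ and $V'\ge-1/16$. So $G/2+\sum V$ falls by at least $3\theta t_0d/32$.
- Using the old minimizer and Lemma 1(c), $Q$ rises by at most $\theta e^{-L_0}\sum_I(B\hat z)_j^2\le\theta(d+\log n)/8$.
- Along a sloping side of $\ell\le d$ edges, $x$ rises toward $k$ by more than $t_0$. So $\mathcal E$ falls by at least $(2\theta-\theta^2)t_0^2/\ell\ge\theta t_0^2/d$.

There is a sloping side unless $d=m$. Consequently
$$\log\frac{\pi(x-\theta\varphi)}{\pi(x)}\ge\theta\Big\{\frac{t_0d}{32}+\frac{\eta t_0^2}{2d}1_{d<m}-\frac{\log n}{16}\Big\}\ge8\theta\log n.$$
For $d<m$, the last step holds because the first two terms sum to at least $\max(t_0/32,\sqrt\eta\,t_0^{3/2}/4)$. For $d=m$, it holds because $n$ is large.

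There are at most $n^3$ possible vectors $\varphi$. Hence the map $x\mapsto x-\theta\varphi$ sends the restriction of $\pi$ to $\{\max x>L\}$ to a measure bounded by $n^{3-8\theta}\pi$.

Start from $X\sim\pi$ and repeat the map with $\theta=1$ until the maximum is at most $L$. On the event that it is reached, the $j$th iterate has law at most $n^{-5j}\pi$. The final point $X^*$ therefore exists almost surely and has law at most $2\pi1_\Omega$. This gives $\pi(\Omega)\ge1/2$. Integrating along the segments and using Minkowski's inequality,
$$E|g(X)-g(X^*)|^2\le4n^4t_0^2\int|\nabla g|^2d\pi.$$
Centering $g$ at its mean under $\pi(\cdot\mid\Omega)$ completes the proof. □

Let $\nu$ be the probability density on $\Omega$ proportional to $\exp\{-\eta\mathcal E/2-\sum V-G/2\}$, extended continuously to the boundary. By Lemma 1, $\nu$ is log-concave and $\partial_j\partial_k\log\nu\ge0$ for $j\ne k$. The second property has two standard consequences (Karlin and Rinott 1980). Increasing functions are positively correlated, and the conditional law of any coordinates given any others is stochastically increasing in the given values.

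Put $J_k=\{k,\dots,k+p\}\cap\{1,\dots,m\}$. Let $b_k$ be the marginal density of $x_{J_k}$ under $\nu$, evaluated at $(L,\dots,L)$.

**Lemma 3** *Suppose $\min_kb_k\ge1/\Theta$. Then for $D\ge1$ and bounded Lipschitz $g$,*
$$\operatorname{Var}_\pi g\le\Theta D^2\int|\nabla g|^2d\pi+\Theta\|g\|_\infty^2\,\pi(\|x\|_\infty>D).\tag{5}$$

*Proof* By mollification we may assume $g$ smooth. Let $\mu=\nu e^{-Q/2}/Z$, where $Z$ normalizes. Since $1/\Theta\le h\le1$ on $\Omega$, the densities $\mu$ and $\pi(\cdot\mid\Omega)$ agree within a factor $\Theta$. By Lemma 2, it suffices to prove (5) for $\mu$. Put $\omega=(nH^2+\eta)^{-1}$, so that $\omega|y|^2\le2$.

*Step 1. Laws with a break.* Split $x=(x_-,x_{J_k},x_+)$. Let $\nu_k$ make these three blocks independent. The middle block is uniform on $(L-\omega,L)^{J_k}$. The outer blocks have densities proportional to $\nu(x_-,L,L)$ and $\nu(L,L,x_+)$, where $L$ denotes a constant block. We claim that
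$$\nu_k\le M\nu\quad\text{for all }k,\text{ with }1\le M\le\Theta.\tag{6}$$

We have $\det(BB'+W)=\det W\det(I+B'W^{-1}B)$. When $x_{J_k}=L$, deleting the rows $J_k$ of $B$ changes the last determinant by a factor of at most $(1+4^p)^{p+1}$. The remaining matrix is block diagonal. So $\nu(x_-,L,x_+)$ is within a constant factor of a product of a function of $x_-$ and a function of $x_+$. The product of the two outer densities is therefore at most $C\nu(x_-,L,x_+)/b_k$.

Lowering the middle coordinates from $L$ by at most $\omega$ decreases $G$. It increases each affected squared increment by at most $\omega^2$, since all coordinates are at most $L$. It thus reduces $\nu$ by at most a constant factor. This proves (6), with $M=C\omega^{-p-1}/\min b_k$.

*Step 2. Quantile maps.* Let $R$ and $R_k$ be the successive conditional quantile maps of $\nu$ and $\nu_k$. Thus $R(u)_i$, for $u\in(0,1)^m$, is the $u_i$-quantile of $x_i$ given the coordinates already constructed. We have
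$$\begin{aligned}R(u)_i&\le R_k(v)_i&&\text{if }i<k\text{ and }u_j=v_j\text{ for all }j<k,\\R(u)_i&\le R_k(v)_i&&\text{if }i>k+p\text{ and }u_j=v_j\text{ for all }j>k+p,\\R(u)_i&\le R_k(v)_i+\omega&&\text{if }i\in J_k.\end{aligned}\tag{7}$$
The third line is immediate. For the other two, each outer block of $\nu_k$ has the conditional law under $\nu$ given that all other coordinates take their largest value $L$. Stochastic monotonicity and induction on $i$ give the claims.

Set $R_0=R_{m+1}=R$, and let $\Phi=(1-\theta)R_k+\theta R_{k+1}$ with $0\le k\le m$ and $0\le\theta\le1$. Then
$$\Phi\text{ sends the uniform law to a law bounded by }M\nu.\tag{8}$$
The argument is that of Knothe (1957). Each $R_j$ is triangular, with $i$th component increasing and continuously differentiable in $u_i$. By (6), $\nu(R_j)\prod_i\partial_i(R_j)_i\ge1/M$. Log-concavity of $\nu$ and the arithmetic–geometric mean inequality give the same bound for $\Phi$. Changing variables one coordinate at a time proves (8).

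*Step 3. Joining two draws.* Let $X=R(\mathsf U)$ and $Y=R(\mathsf V)$ be independent with law $\mu$. Then $\mathsf U$ and $\mathsf V$ have density $\rho(u)=e^{-Q(R(u))/2}/Z$. Define
$$\mathsf U^k=(\mathsf V_1,\dots,\mathsf V_k,\mathsf U_{k+1},\dots,\mathsf U_m),$$
and call its density $\rho_k$. We claim that for every $x$ on the segment from $R_k(u)$ to $R_{k+1}(u)$,
$$\rho_k(u)\le n^CM\,e^{-Q(x)/2}/Z.\tag{9}$$
For $k=0$ and $k=m$, this follows from $x\ge R(u)-\omega\mathbf 1$ and Lemma 1(b).

For $0<k<m$, omit from $Q$ the penalty terms in $J_k\cap J_{k+1}$. The minimum then splits as $Q^-+Q^+\le Q$. Here $Q^-$ depends only on coordinates $i\le k$, and $Q^+$ only on coordinates $i>k+p$. Both have the properties in Lemma 1(b). If $x\ge L-\omega$ on $J_k\cap J_{k+1}$, inserting the minimizer of the split problem and using (4) gives
$$Q(x)\le Q^-(x)+Q^+(x)+C\log n.\tag{10}$$

Now
$$\rho_k(u)=\int\rho(u_{\le k},v_{>k})\,\rho(v_{\le k},u_{>k})\,dv.$$
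Put $x'=R_k(v)$. By (7), Lemma 1(b) and (10),
$$\begin{aligned}Q(R(u_{\le k},v_{>k}))+Q(R(v_{\le k},u_{>k}))&\ge Q^-(x)+Q^+(x')+Q^-(x')+Q^+(x)-C\\&\ge Q(x)+Q(x')-C\log n.\end{aligned}$$
Since $\int e^{-Q/2}d\nu_k\le MZ$ by (6), integration over $v$ proves (9).

*Step 4. The path.* Join $X$ to $Y$ by the polygon with vertices
$$R_0(\mathsf U^0),\ R_1(\mathsf U^0),\ R_1(\mathsf U^1),\ R_2(\mathsf U^1),\ \dots,\ R_m(\mathsf U^m),\ R_{m+1}(\mathsf U^m).$$
On a segment from $R_k(\mathsf U^k)$ to $R_{k+1}(\mathsf U^k)$, the point at any fixed fraction $\theta$ has law at most $n^CM^2\mu$, by (8) and (9).

From $R_k(\mathsf U^{k-1})$ to $R_k(\mathsf U^k)$, only $x_k$ changes, and it stays in $(L-\omega,L)$. The squared change of $g$ is at most $\omega^2$ times the average of $|\partial_kg|^2$ over that interval. By Lemma 1(b), $Q(R_k(u))$ varies by at most $2$ with $u_k$. So (9), with $x=R_k(u)$, remains valid when the $k$th entry of $\mathsf U^k$ is replaced by an independent uniform variable. The averaging point again has law at most $n^CM^2\mu$.

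If $\|X\|_\infty$ and $\|Y\|_\infty$ are at most $D$, then (7) places the whole polygon in $[-D,L]^m$. Apply the Cauchy–Schwarz inequality along its $2m+1$ segments. This gives
$$\operatorname{Var}_\mu g=\tfrac12E|g(X)-g(Y)|^2\le n^CM^2(D+L)^2\!\int|\nabla g|^2d\mu+4\|g\|_\infty^2\,\mu(\|x\|_\infty>D).\qquad\square$$

Inequality (5) is a weak Poincaré inequality; see Andrieu et al. (2022) for their use in MCMC. The next lemma transfers it to the sampler. Related comparisons appear in Goyal et al. (2025) and Gaitonde and Mossel (2024).

**Lemma 4** *If (5) holds, then $t_{\rm mix}(K,\zeta)\le\Theta\{K+\log(1/\zeta)\}^5$.*

*Proof* Under either prior, $\|x\|_\infty$ has an exponential tail of scale at most $\Theta$. The factor $e^{-(G+Q)/2}$ is at most one, and it is at least $e^{-\Theta}$ on a set of prior probability $1/2$. Hence
$$\pi(\|x\|_\infty>D)\le\exp(\Theta-D/\Theta).\tag{11}$$

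Let $P_0,\dots,P_m$ be the conditional expectations in $L^2(\pi)$ corresponding to the updates, with $P_0f=E(f\mid x)$. Put $\mathcal D(f)=\max_j\|f-P_jf\|_2^2$ and $g=P_0f$.

We have $E\{\sum e^{-x_k}(Bz)_k^2\mid x,y\}\le n+|y|^2$. The symmetrized Kullback–Leibler divergence between $\pi(z\mid x)$ and $\pi(z\mid x')$ is therefore at most $(e^{\|x-x'\|_\infty}-1)(n+|y|^2)$. Also $|\nabla\log\pi(x)|\le\Theta D$ when $\|x\|_\infty\le D+2$. Choose $\delta=1/(\Theta D)$ so small that $2m\delta\le1$ and
$$\tfrac12\le\frac{\pi(x')}{\pi(x)}\le2,\qquad\int\min\{\pi(x,z),\pi(x',z)\}\,dz\ge\frac{\pi(x)}4$$
whenever $\|x\|_\infty\le D+1$ and $|x-x'|\le2m\delta$.

If $x'=x+te_j$, then $P_jf(x,z)=P_jf(x',z)$. Thus $g(x)-g(x')$ is a signed sum of the values of $f-P_0f$ and $f-P_jf$ at $(x,z)$ and $(x',z)$. Squaring and integrating against the minimum above,
$$\int_{\|x\|_\infty\le D+1}|g(x+te_j)-g(x)|^2d\pi\le64\,\mathcal D(f),\qquad|t|\le2\delta.\tag{12}$$

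Let $g_\delta(x)$ be the average of $g(x+\sum t_je_j)$ over $|t_j|\le\delta$. Its derivative along $e_j$ is an average of difference quotients with step $2\delta$. By (12) and telescoping,
$$\int_{\|x\|_\infty\le D}\big(|g-g_\delta|^2+\delta^2|\nabla g_\delta|^2\big)d\pi\le Cm^2\mathcal D(f).$$
The integrand is at most $Cm\|f\|_\infty^2$ everywhere. Applying (5) to $g_\delta$ gives
$$\operatorname{Var}_\pi f\le\Theta D^4\{\mathcal D(f)+\|f\|_\infty^2\,\pi(\|x\|_\infty>D)\}.\tag{13}$$

Let $f_t$ be the density with respect to $\pi$ after $t$ sweeps. Then $f_{t+1}=P_m\cdots P_0f_t$ and $0\le f_t\le e^K$. Since $P_j$ is an orthogonal projection, $\|f-P_jf\|_2\le\|f-P_j\cdots P_0f\|_2$. Telescoping and Pythagoras' theorem yield
$$\mathcal D(f_t)\le(m+1)(\operatorname{Var}f_t-\operatorname{Var}f_{t+1}).$$
By (11), we can choose $D=\Theta\{K+\log(1/\zeta)\}$ so that the last term of (13) contributes at most $\zeta^2/2$. While $\operatorname{Var}f_t\ge\zeta^2$, each sweep then multiplies the variance by at most $1-1/(\Theta D^4)$. The initial variance is at most $e^K$, and the total variation distance is at most $(\operatorname{Var}f_t)^{1/2}$. □

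For BASS, let $\lambda$ be the measure on $\mathbb R^m$ under which the increments are independent $N(0,1/\eta)$ and $\bar x$ has Lebesgue measure. Equivalently, any one coordinate may be given Lebesgue measure. In the next lemma, $L\ge1$ is arbitrary.

**Lemma 5** *Let $J$ be an interval of indices and $d\ge1$ an integer. There is an event $F$, determined by the increments not internal to $J$, with probability at least $n^{-C}e^{-C\eta L^2/d}$ and the following property. On $F\cap\{\max_J|x_k|\le L\}$, we have $x_k<L$ off $J$, and*
$$\min x\ge-\Delta,\qquad G(x)\le C\{(|J|+d)L+\log n\},$$
*where $\Delta=2L+C\log n+2\sqrt{n\log n/\eta}$.*

*Proof* Any $\ell$ consecutive rows of $B$, with zero columns removed, form a matrix $(B_1,B_2)$. Here $B_1$ has $p$ columns, $B_2$ is unit triangular, and $\|B_2^{-1}B_1\|\le(2\ell)^p$. Their Gram determinant is therefore at most $(\ell+1)^{C_1}$, with $C_1$ depending only on $p$.

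Define
$$\psi(r)=L(1-r/d)\quad(0\le r\le d),\qquad\psi(r)=-2(C_1+1)\log(r/d)\quad(r>d).$$
Let $S_r$ be the displacement of the walk $r$ steps outward from an end of $J$, and put $\Delta_0=2\sqrt{n\log n/\eta}$. Let $F$ be the event that, on both sides,
$$-\Delta_0\le S_r-\{\psi(r)-L\}<0\quad\text{for all }r\ge1.$$

A Gaussian walk stays negative for $j$ steps with probability $\binom{2j}{j}4^{-j}\ge1/(2j)$ (Feller 1971, Chap. XII). It falls below $-\Delta_0$ within $n$ steps with probability at most $n^{-2}$. Without the shift $\psi-L$, the event on each side thus has probability $q\ge1/(4n)$. By Gaussian change of measure and the Cauchy–Schwarz inequality, the shifted event has probability at least
$$q^2\exp\Big[-\eta\sum_r\{\psi(r+1)-\psi(r)\}^2\Big]\ge q^2e^{-C\eta L^2/d}.$$
The bounds on $x$ follow from the definition of $F$. In particular, $x\le\psi(r)$ at distance $r$ from $J$.

To bound $G$, we use its monotonicity and Fischer's inequality: the determinant of a positive definite matrix is at most the product of the determinants of its diagonal blocks. The indices within distance $d$ of $J$ contribute at most $C(|J|+d)L$.

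On either remaining block, $w_r\le v_r^{C_1+1}$, where $v_r=(d/r)^2$ and $\sum_{r>d}v_r\le d$. Expand the determinant over the sets $\mathcal K$ of indices at which $W$ is selected. For $r\in\mathcal K$, let $\ell_r$ be the length of the run of unselected indices immediately before $r$. Applying Fischer's inequality to the runs bounds the determinant by
$$n^{C_1}\sum_{\mathcal K}\prod_{r\in\mathcal K}v_r^{C_1+1}(\ell_r+1)^{C_1}\le n^{C_1}\sum_{\mathcal K}\prod_{r\in\mathcal K}Cv_re^{v_r(\ell_r+1)}.$$
Since $v_r$ decreases, $\sum_{r\in\mathcal K}v_r(\ell_r+1)\le d$. The right side is at most $n^{C_1}e^d\prod_r(1+Cv_r)\le n^{C_1}e^{Cd}$. □

The lower bounds share the following construction. Let $r_k=b(-1)^k$ on $\ell\ge2p$ consecutive indices, and $r_k=0$ elsewhere. Put $z^0=B'r$, so that $\|z^0\|_\infty\le2^pb$ and $|z^0|^2\ge b^2\ell$. Let $J$ consist of the indices within distance $p$ of the support of $r$.

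Let $Q_0$ be the residual sum of squares after fitting a polynomial of degree less than $p$. As a trial value in $Q$, add a small multiple of $z^0$ to that fit. This gives a constant $c_p>0$ such that
$$Q_0-Q(x)\ge2c_pb^2\ell\quad\text{if }x\ge-1\text{ on }J\text{ and }\langle y,z^0\rangle\ge|z^0|^2/2.\tag{14}$$

For a level $x_*<0$ and a number $N$, define $T(z)=\langle r,Bz\rangle$ and
$$\mathcal S=\{\max x\le x_*\},\qquad\mathcal N=(\mathcal S\cap\{T>N/20\})\cup(\mathcal S^c\cap\{T\le N/20\}).$$

**Lemma 6** *Let $C\log n\le N\le n$, with $C$ large, and let $|y|\le n$.*

(a) *Suppose a measure $\Lambda$ proportional to $\pi$ has total mass in $[e^N,e^{|y|^2/2}]$, and*
$$\Lambda(\mathcal N)\le e^{-N/50},\qquad e^{-N/100}\le\Lambda(\mathcal S)\le e^{N/100}.$$
*Then $t_{\rm mix}(n^2,1/4)\ge e^{N/200}$.*

(b) *Let $\pi^0$ be the posterior for zero data. For $y=z^0$, such a measure exists if*
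$$e^{x_*}b^2\ell\le N/80,\qquad\pi^0(\mathcal S^c)\le e^{-N/10},\qquad\pi^0(x\ge-1\text{ on }J)\ge e^{N-c_pb^2\ell}.\tag{15}$$

*Proof* (a) Start from $\pi(\cdot\mid\mathcal S)$, which is at most $e^{n^2}\pi$. After every update, the law is at most $\pi/\pi(\mathcal S)$. If $x$ leaves $\mathcal S$ while $z$ is fixed, the state is in $\mathcal N$ just before or just after the move. The probability of leaving within $t$ updates is therefore at most $(t+1)e^{-N/100}$. On the other hand, $\pi(\mathcal S)\le e^{-N/2}$, and a sweep has at most $n+1$ updates.

(b) Take $\Lambda=e^T\pi^0$. Given $x$, the variable $T$ is centered Gaussian under $\pi^0$. Its variance is at most $\sum w_kr_k^2$, which is at most $N/80$ on $\mathcal S$. Hence $1/2\le\Lambda(\mathcal S)\le e^{N/160}$. Using $e^T\le e^{2T-N/20}$ on $\{T>N/20\}$ gives $\Lambda(\mathcal N)\le e^{-N/40}+e^{-N/20}$. Finally, the conditional mean of $e^T$ is $e^{(Q_0-Q)/2}$, and (14) applies. □

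### A.1 Proof of Theorem 1

By Lemmas 3 and 4, it remains to show that $b_k\ge1/\Theta$.

First, $b_k$ is nondecreasing in $a$. Indeed, for $a'\le a$, with expectations under the density $\nu$ for parameter $a'$,
$$\frac{b_k(a)}{b_k(a')}=\frac{E(e^{(a-a')\bar x}\mid x_{J_k}=L)}{E\,e^{(a-a')\bar x}}\ge1$$
by stochastic monotonicity.

Apply Lemma 5 with $J=J_k$ and $d=\lceil\sqrt{\eta L}\rceil$. Replace $a$ by $a'=\min(a,1/\Delta)$, which is at least $1/\Theta$. Then $\nu$ is proportional to $1_\Omega e^{a'\bar x-G/2}\lambda$. This measure has mass at most $\int_{-\infty}^Le^{a't}dt\le e/a'$.

At $x_{J_k}=L$, the zero increments inside $J_k$ contribute the density $(\eta/2\pi)^{(|J_k|-1)/2}\ge n^{-C}$. On $F$, we have $x<L$ off $J_k$ and $a'\bar x\ge-1$. Therefore
$$b_k\ge a'n^{-C}\exp\{-C(\eta L^2/d+dL)\}\ge a'n^{-C}\exp\{-C(\sqrt\eta L^{3/2}+L)\}\ge1/\Theta.$$

For the last assertion, the initial $z$ is irrelevant because the first update replaces it. On $[-n,n]^m$, Lemma 1 gives $\pi(x)\ge[x]e^{-(G+Q)/2}\ge e^{-\Theta}$. The stated start thus has $K\le\Theta$. □

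### A.2 Proof of Theorem 2

Take $\ell=\lceil\sqrt\eta\,\rceil$. Apply Lemma 5 with $L=1$ and $d=\ell$, and put $F'=F\cap\{\max_J|x_k|<1\}$. By Kolmogorov's inequality, the walk on $J$ stays within $1/2$ of its first value with probability at least $1/2$. Since $\log n\le\ell$,
$$\lambda(F')\ge e^{-C\ell},\qquad G\le C\ell\ \text{ and }\ -\Delta\le\bar x\le1\ \text{ on }F'.\tag{16}$$
These constants do not depend on $b$ or $x_*$. We choose $b$ first, then $x_*$, and then $C_0$.

*Part (a).* We verify (15). Put $\sigma=e^{x_*-2}/\{4(4^p+1)\}$ and $N=\sqrt{\sigma\eta}$. The first condition holds when $x_*$ is sufficiently negative.

For zero data, $Q=0$. Repeat the construction in Lemma 2 with $L_0=x_*-2$ and $t_0=1$. Above this level, the partial derivatives of $G/2+\sum V$ are at least $\sigma$. Subtracting a vector $\varphi$ supported on $d$ sites therefore increases $\log\pi^0$ by at least
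$$\frac{\sigma d}2+\frac{\eta}{2d}1_{d<m}\ge N.$$
The case $d=m$ uses $\eta\le n^2/C_0$. Hence $\pi^0(\mathcal S^c)\le n^3e^{-N}\le e^{-N/10}$.

In particular, $\pi^0(\max x<1)\ge1/2$. It follows that $\pi^0\ge n^{-C}\nu$, where $\nu$ is now defined with $L=1$. The event $\{x\ge-1\text{ on }J\}$ is increasing, so its $\nu$-probability does not increase when $a$ is replaced by $\min(a,1/\Delta)$. As in A.1, (16) then gives $\pi^0(x\ge-1\text{ on }J)\ge e^{-C\ell}$. The third condition of (15) holds for a large constant $b$, and Lemma 6 applies.

*Part (b).* Write $y=z^0+\varepsilon$. Let $z^\perp$ be the component of $z$ orthogonal to the null space of $B$, and let $\Pi$ be the proper prior of $(x,z^\perp)$. All events below depend only on $(x,z^\perp)$, whose posterior is proportional to
$$d\Lambda=\exp\{\langle y,z^\perp\rangle-|z^\perp|^2/2\}\,d\Pi.$$
Given $x$, the exponential has prior mean $e^{(Q_0-Q-G)/2}$. For any event $\mathcal G$ concerning the noise and any parameter set $\mathcal F$,
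$$E\{1_{\mathcal G}(\varepsilon)\Lambda(\mathcal F)\}=\int_{\mathcal F}e^T\,P(\varepsilon+z^\perp\in\mathcal G)\,d\Pi.\tag{17}$$

We begin with the lower bounds on $\Lambda$. The prior density of $\bar x$ is at least $n^{-C}e^{a\bar x}$ on $\bar x\le1$, and $a\Delta\le C\ell$ by the extra hypothesis. By (14) and (16), for large $b$ the total mass of $\Lambda$ is at least $e^\ell$, except with probability $e^{-b^2\ell/8}$.

With prior probability at least $1/2$,
$$\|\gamma\|_\infty\le4\sqrt{n/\eta}.\tag{18}$$
If also $\log\xi\ge4\sqrt{n/\eta}+(2p+1)\log n$, then $x\in\mathcal S$ and $G\le1$. Thus
$$\Lambda(\mathcal S)\ge n^{-C}e^{-4a\sqrt{n/\eta}}.\tag{19}$$

Next we construct a test. Fix a nonzero smooth function $\phi$ with compact support in $(0,1)$, and a large integer $s\ge p$. Put $v_{j,k}=\phi(k/s-2j)$ and $\chi_j=B'v_j/|B'v_j|$, for the blocks contained in $\{1,\dots,m\}$. The $\chi_j$ are orthonormal, and $|B'v_j|^2\le Cs^{-2p}|v_j|^2$. Under the prior given $x$, the variables $\langle\chi_j,z\rangle$ are independent centered Gaussians. There is thus a constant $C_2$ such that
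$$\operatorname{Var}(\langle\chi_j,z\rangle\mid x)\ge99\quad\text{if }x\ge x_*-1\text{ on block }j\text{ and }e^{x_*}\ge C_2s^{-2p}.\tag{20}$$

Set $e^{x_*}=C_2s^{-2p}$ and $N=\lfloor\sqrt{\eta/s}\rfloor$. Choose the constant $s$ so large that $e^{x_*}b^2\ell\le N/80$. For large $C_0$, (19) gives $\Lambda(\mathcal S)\ge e^{-N/100}$.

Let $\mathcal G$ be the event that $\sum\langle\chi_j,\varepsilon\rangle^2\le2N$ over every $N$ consecutive blocks. Then $P(\mathcal G^c)\le ne^{-N/8}$. Except on a set of prior probability $2n^2e^{-N/8}$, the walk oscillates by at most one on each interval of length $2s(N+2)$. Any such $x\in\mathcal S^c$ satisfies (20) on $N$ consecutive blocks. Given this $x$, the probability that $\varepsilon+z^\perp\in\mathcal G$ is at most $e^{-N}$, by the chi-squared lower tail bound. Hence
$$\int_{\mathcal S^c}P(\varepsilon+z^\perp\in\mathcal G)\,d\Pi\le e^{-N/10}.$$

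By (17), the calculations in Lemma 6(b) now give
$$E\{1_{\mathcal G}\Lambda(\mathcal N)\}\le2e^{-N/40},\qquad E\Lambda(\mathcal S)\le e^{N/160}.$$
Also $P(|y|>n)\le e^{-n}$. By Markov's inequality, all hypotheses of Lemma 6(a) hold with probability at least $1-e^{-c\sqrt\eta}$. □

### A.3 Proof of Theorem 3

We verify (15) with $\ell=m$, $x_*=-\log n$ and $N=\lfloor n^{1/9}\rfloor$. The first condition holds for any fixed $b$ and large $n$. Constants may now depend on the inverse gamma parameters.

For zero data, the posterior of $(x,\xi_2)$ is the prior weighted by $e^{-G/2}$. The normalizing constant lies in $[n^{-C},1]$, as one sees by taking $\xi\ge n^{2p+2}$ and $\xi_2\ge1$ and using (18). The set $\mathcal S^c$ is covered by four cases.

1. If $\xi_2<n^{-1/8}$, the prior probability is at most $e^{-cn^{1/8}}$.
2. If $\xi<n^{7/8}$, Lemma 1(a) and Jensen's inequality give $G\ge m\log(1+4^{-p}/\xi)\ge cn^{1/8}$.
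3. Otherwise $\eta\ge n^{3/4}$. The prior probability that the walk oscillates by more than one on some interval of length $n^{5/8}$ is then at most $2n^2e^{-n^{1/8}/2}$.
4. In the remaining case, $x\ge x_*-1$ on an interval of length $\lfloor n^{5/8}\rfloor$. With $s=\lceil C\sqrt n\,\rceil$, this interval contains $N$ blocks satisfying (20). Taking the expectation under the prior, $e^{-G/2}=E(e^{-|z^\perp|^2/2}\mid x)\le10^{-N}$.

Thus $\pi^0(\mathcal S^c)\le e^{-N/10}$.

Finally, take $|\log\xi|\le1/2$ and $\xi_2\ge n^2$. By (18), the event $\|x\|_\infty\le1$ has prior probability at least $n^{-C}$. On this event $G\le Cn$. The third condition of (15) therefore holds for a large constant $b$. Lemma 6 gives the bound $e^{N/200}$, which exceeds $\exp(n^{1/10})$ for large $n$. □

### A.4 Proof of Theorem 4

Here $L\le C\log(nH)$. By Lemma 1(a), $G$ varies by at most $C(L+\log n)$ as $x_{J_k}$ ranges over $(-\infty,L]^{J_k}$ with the other coordinates fixed. The prior density of each $x_j$ at $L$ is at least $(nH)^{-C}$. So the conditional density of $x_{J_k}$ at $L$ under $\nu$ is at least $(nH)^{-C}$, whatever the other coordinates. Averaging gives $b_k\ge(nH)^{-C}$, and Lemmas 3 and 4 apply. □

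## Appendix B. A bound for smoother matrices

We prove (4), using notation local to this appendix. Three published results are needed; all are recalled in Passenbrunner and Shadrin (2014).

- The $L^2$ projection onto splines of order $p$ on an interval has $L^\infty$ norm bounded by a constant depending only on $p$ (Shadrin 2001).
- B-splines $M_l$ of order $p$, normalized as a partition of unity and with support lengths $\kappa_l$, satisfy de Boor's inequality $\|\sum c_lM_l\|_2^2\ge c\sum c_l^2\kappa_l$.
- If a banded matrix and its inverse have bounded spectral norms, the entries of the inverse decay exponentially away from the diagonal. The constants depend only on those bounds and the bandwidth (Demko 1977).

The reduction to projections is a form of the convex hull property of Ben-Tal and Teboulle (1990). Lebair and Shen (2015) have used Shadrin's theorem for discrete designs in shape-constrained regression.

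Write $\hat z=Sy$, and allow the penalty weights to lie in $[0,\infty]$. Consider one weight $t$, attached to a row $v'$ of $B$. The Sherman–Morrison formula gives
$$S_t=S_0-\frac{t\,S_0vv'S_0}{1+t\,v'S_0v},$$
which is a convex combination of $S_0$ and $S_\infty$. Repeating this for each row shows that $S$ is a convex combination of the orthogonal projections $P_{\mathcal K}$ onto the spaces $\{z:(Bz)_k=0\text{ for }k\notin\mathcal K\}$. It suffices to bound these projections.

Let $N_i$ be the cardinal B-spline supported on $[i,i+p]$, and put $s_z=\sum_{i=1}^nz_iN_i$. On $\mathcal I=[p,n+1]$, the jump of $s_z^{(p-1)}$ at $k+p$ is $(Bz)_k$. The range of $P_{\mathcal K}$ thus corresponds to the splines on $\mathcal I$ with knots $\mathcal K+p$.

Add the knots $1,\dots,p$ and $n+1,\dots,n+p$, and expand the resulting B-splines as $M_l=\sum_im_l(i)N_i$. By knot insertion,
$$m_l\ge0,\qquad\sum_lm_l(i)=1,\qquad\sum_im_l(i)=\kappa_l/p.$$
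Each sequence $m_l$, extended by zero, has total variation at most two. This is immediate for $p=1$. For $p>1$, it holds because $M_l'$ is the difference of two B-splines of order $p-1$ with unit integral.

The Gram matrix $\Gamma=(\langle m_l,m_{l'}\rangle)$ is banded. Since $\|s_z\|_2\le|z|$, de Boor's inequality and Jensen's inequality show that the matrix $(\Gamma_{ll'}/\sqrt{\kappa_l\kappa_{l'}})$ has spectrum in $[c,1]$. Demko's theorem and $\kappa_l\ge1$ then give $\|\Gamma^{-1}\|_{\infty\to\infty}\le C$.

Let $s_{\tilde z}$ be the $L^2(\mathcal I)$ projection of $s_y$ onto this spline space. Shadrin's theorem and the local linear independence of the $N_i$ give $\|\tilde z\|_\infty\le C\|y\|_\infty$. With $e=y-\tilde z$, orthogonality implies
$$\langle e,m_l\rangle=\sum_ie_i\Big\{m_l(i)-\int_{\mathcal I}N_iM_l\Big\}.$$
Except at $2p$ or fewer boundary indices, the integral is an average of $m_l(j)$ over $|j-i|<p$. The total variation bound therefore gives $|\langle e,m_l\rangle|\le C\|e\|_\infty$. Hence $\|P_{\mathcal K}e\|_\infty\le C\|e\|_\infty$. Since $P_{\mathcal K}y=\tilde z+P_{\mathcal K}e$, (4) follows. □
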